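# Distribution Regression for Upward Rank Mobility Curves with Polynomials of Nearly Linear Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution regression estimator of the upward rank mobility curve is known to be asymptotically Gaussian when a polynomial model of fixed degree is exactly right. We remove both restrictions. For the same estimator, we prove a uniform expansion at interior ranks for degrees up to $n/(\log n)^A$, with an explicit bound for misspecification. This range goes far past the $\sqrt n$ ceiling of polynomial series theory, above which the sample information matrix no longer approximates its population value. The estimator attains the minimax rate, up to logarithms, for every Hölder smoothness. Half-sampling gives asymptotically exact uniform confidence bands for the curve and for differences between groups.

## 1 Introduction

A basic question about economic opportunity is how likely children are to outrank their parents. Bhattacharya and Mazumder (2011) measure this probability within parental income classes. Lai, Shih and Chen (2025), henceforth LSC, condition on an exact parental rank and estimate the resulting curve by distribution regression (Foresi and Peracchi, 1995; Chernozhukov, Fernández-Val and Melly, 2013). Their main theorem gives a Gaussian limit for this estimator.

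That theorem requires the conditional distribution of child income to equal a known link applied to a polynomial of fixed degree $p$. If the model is wrong, the estimator is generally inconsistent. The natural remedy is to raise the degree, and the simulations in LSC show that doing so can reduce the bias. Their theory does not cover a growing degree.

This paper supplies that theory for nearly all degrees at which the estimator can exist. Theorem 1 gives a uniform expansion for $1\le p\le n/(\log n)^A$. The true index need only be approximable by polynomials with logarithmic accuracy. For a correct model of fixed degree, the expansion recovers the limit of LSC at interior ranks. Theorem 2 shows that the estimator is minimax up to logarithms at every Hölder smoothness $\beta>0$. Theorem 3 gives confidence bands whose width can be taken of the same order, again up to logarithms.

The closest statistical results concern series estimation. For polynomial least squares, Newey (1997) requires $p^3/n\to0$. Belloni et al. (2015) and Chen and Christensen (2015) relax this to $p^2/n\to0$, up to logarithms. Nearly linear dimension is available for least squares on local bases (Cattaneo, Farrell and Feng, 2020). For distribution regression on $K$ local basis functions, Cattaneo, Feng and Shigida (2025) require $K^2/n\to0$ for rates with connected bases and $K^3/n\to0$ for uniform inference, up to logarithms. These arguments use convergence of the sample Gram matrix. For polynomials that convergence fails beyond degree $\sqrt n$ (Remark 2). We know of no earlier distribution theory for a fitted polynomial regression curve in that range.

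Other recent work treats different estimators or models. Cattaneo, Masini and Underwood (2026) give bootstrap bands for local polynomial estimators of conditional distributions. Luo and Zhou (2026) study sieve M-regression for time series. Yang, Zhuang and Song (2026) test conditional dominance, with an application to mobility, within a correctly specified finite class of copula families.

Several ideas in the proofs are borrowed:

- Lemma 1 is an elementary version, for irregular nodes, of the interior bound of Rakhmanov (2007).
- Lemma 2 is inspired by work on the boundary phase of Herglotz functions (Breimesser and Pearson, 2000; Remling, 2011).
- Lemma 3 compares reproducing kernels through their diagonals, as in Lubinsky (2009).
- Lemma 4 uses the hole-filling device of Widman (1971) and an induction on scales in the spirit of Avellaneda and Lin (1987).

Section 2 states the expansion and the optimal rate. Section 3 treats groups and confidence bands, and Section 4 concludes. All proofs are in Appendix A.

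## 2 Upward Rank Mobility Curves

### 2.1 Definition

Let $Y_0$ and $Y_1$ be parental and child income, with continuous distribution functions $F_j$ and quantile functions $Q_j$. Write $V=F_1(Y_1)$ and $F(t|y)=\Pr(V\le t\mid Y_0=y)$. The curve of LSC is
$$u(\tau,s)=\Pr\{V>s+\tau\mid F_0(Y_0)=s\}=1-F(s+\tau\,|\,Q_0(s)).$$
Fix $\varepsilon\in(0,1/2)$, and put
$$\mathcal I=\{(\tau,s):\varepsilon\le s\le s+\tau\le1-\varepsilon\},\qquad \mathcal T=[\varepsilon/2,1-\varepsilon/2].$$

### 2.2 Distribution Regression-Based Estimators

We observe $n$ independent copies $(Y_{i0},Y_{i1})$ of $(Y_0,Y_1)$. Let $\Lambda$ be a link with derivative $\lambda$. Set $\ell(1,\cdot)=-\log\Lambda$, $\ell(0,\cdot)=-\log(1-\Lambda)$ and $P(y)=(1,y,\dots,y^p)^\top$. With $\widehat Q_j$ the empirical quantile functions, the estimator of LSC is
$$\widehat\theta(y_1)=\arg\min_{\theta\in\mathbb R^{p+1}}\sum_{i=1}^n\ell\big(1\{Y_{i1}\le y_1\},P(Y_{i0})^\top\theta\big),$$
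$$\widehat u(\tau,s)=1-\Lambda\big(P(\widehat Q_0(s))^\top\widehat\theta(\widehat Q_1(s+\tau))\big).$$
We use it without any penalty, reweighting or removal of observations. The degree $p$ may depend on $n$.

### 2.3 Asymptotic Properties

**Assumption 1.** For some $B<\infty$, $\beta>0$ and $\beta_0\in(0,1]$:

1. $\Lambda:\mathbb R\to(0,1)$ is an infinitely differentiable increasing bijection, and $0<\ell''(d,\cdot)\le B$ for $d=0,1$.
2. $Y_0$ has support $[-1,1]$ and a density $f_0\ge1/B$ with $\beta_0$-Hölder norm at most $B$.
3. On $\mathcal T\times[-1,1]$, the function $F$ takes values in $[1/B,1-1/B]$ and has $\beta$-Hölder norm at most $B$.

The logit and probit links satisfy part 1. Any compact interval can be rescaled to $[-1,1]$. Part 3 replaces correct specification, and it holds with $\beta=1$ (Lipschitz) under the conditions of LSC. Child income need not be bounded or have a density. The conditions we add to those of LSC are part 1, a Hölder density on an interval for $Y_0$, and the restriction to $\mathcal I$.

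Define the true index and its approximation error by
$$g_t(y)=\Lambda^{-1}(F(t|y)),\qquad b_p=\sup_{t\in\mathcal T}\inf_\theta\sup_{|y|\le1}|g_t(y)-P(y)^\top\theta|.$$
Jackson's theorem gives $b_p=O(p^{-\beta})$, and $b_p=0$ under correct specification. Let
$$w_t(y)=\frac{\lambda^2(g_t(y))}{F(t|y)\{1-F(t|y)\}},\qquad H_t=\mathrm E[w_t(Y_0)P(Y_0)P(Y_0)^\top],$$
and $K_t(y,v)=P(y)^\top H_t^{-1}P(v)$. Finally, let
$$\psi_{t,i}(y)=\lambda(g_t(y))K_t(y,Y_{i0})\frac{\lambda(g_t(Y_{i0}))\big(1\{V_i\le t\}-F(t|Y_{i0})\big)}{F(t|Y_{i0})\{1-F(t|Y_{i0})\}},\qquad S_n(t,y)=\frac1n\sum_{i=1}^n\psi_{t,i}(y).$$
Throughout, $L=\log n$.

**Theorem 1.** *Under Assumption 1 there are constants $C,c>0$ such that the following holds for every sufficiently large $A$. Let*
$$1\le p\le n/L^A,\qquad b_p\le L^{-A}.$$
*With probability tending to one, $\widehat u$ exists and is unique on $\mathcal I$. Write $t=s+\tau$ and $\widehat t=F_1(\widehat Q_1(t))$. Uniformly on $\mathcal I$,*
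$$\begin{aligned}\widehat u(\tau,s)-u(\tau,s)={}&-S_n(t,\widehat Q_0(s))-\big\{F(\widehat t\,|\widehat Q_0(s))-F(t|Q_0(s))\big\}\\&+O_p\big(L^C\{b_p+(p/n)^{1/2+c}\}\big).\end{aligned}\tag{1}$$
*Moreover,*
$$\sup_{\mathcal I}|\widehat u-u|=O_p\big(\sqrt{pL/n}+L^Cb_p+n^{-\min(\beta,1)/2}\big).\tag{2}$$
*These statements hold uniformly over the distributions that satisfy Assumption 1 with given constants.*

The first term in (1) is the regression error, and the second is the error from estimating the ranks. The range of $p$ is optimal up to logarithms. If $p\ge n-1$, a polynomial separates the binary outcomes and the estimator does not exist.

**Remark 1.** Suppose that $p$ is fixed, $b_p=0$ and $F$ is continuously differentiable. The remainder in (1) is then $o_p(n^{-1/2})$, and $Q_0$ can replace $\widehat Q_0$ in $S_n$. Linearizing the sample quantiles gives the influence function
$$-\psi_{t,i}(Q_0(s))-\partial_tF(t|Q_0(s))\,(t-1\{V_i\le t\})-\partial_yF(t|Q_0(s))\frac{s-1\{Y_{i0}\le Q_0(s)\}}{f_0(Q_0(s))}.$$
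This is the influence function in Theorem 1 of LSC.

**Remark 2.** Expansion (1) uses $H_t$ even when its sample analogue $\widehat H_t$ is inconsistent. With probability bounded away from zero, no $Y_{i0}$ exceeds $1-1/n$. The Chebyshev polynomial of degree $p$ for $[-1,1-1/n]$ then has sample second moment at most one. Its population second moment is at least $cn^{-1}e^{cp/\sqrt n}$. For $p\ge\sqrt nL^2$, the smallest eigenvalue of $H_t^{-1}\widehat H_t$ is therefore smaller than every power of $1/n$ on this event.

For the next result, put $\gamma=\max\{1/(2\beta+1),\,1-\beta\}$ and
$$\epsilon_n=n^{-(1-\gamma)/2}=\begin{cases}n^{-\beta/(2\beta+1)},&\beta\ge1/2,\\ n^{-\beta/2},&\beta<1/2.\end{cases}$$

**Theorem 2.** *Under Assumption 1, the choice $p=\lceil n^\gamma\rceil$ gives $\sup_{\mathcal I}|\widehat u-u|=O_p(L^C\epsilon_n)$, uniformly over the class. If $B$ is large enough, then for some $c>0$,*
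$$\liminf_{n\to\infty}\ \inf_{\widetilde u}\ \sup\ \Pr\{|\widetilde u-u(0,1/2)|\ge c\epsilon_n\}>0,$$
*where the infimum is over all estimators and the supremum is over the class.*

For $\beta\ge1/2$ this is the regression rate of Stone (1980). For $\beta<1/2$ the unknown parental quantile determines the rate. When $\beta\le1/2$, the degree $n^\gamma$ violates the condition $p^2/n\to0$.

## 3 Conditional Upward Rank Mobility Curves

### 3.1 Definition

Let $X$ take finitely many values, each with positive probability. Following LSC, ranks refer to the pooled population:
$$u_c(x;\tau,s)=\Pr\{V>s+\tau\mid F_0(Y_0)=s,\ X=x\}.$$
The estimator $\widehat u_c$ fits the regression within group $x$ and evaluates it at the pooled quantiles. For fixed numbers $d_x$, not all zero, consider
$$\vartheta(\tau,s)=\sum_xd_xu_c(x;\tau,s),\qquad\widehat\vartheta(\tau,s)=\sum_xd_x\widehat u_c(x;\tau,s).$$
This covers a single group, a difference between groups and, when $X$ is constant, the unconditional curve.

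### 3.2 Uniform Inference

We use half-sampling, a form of the weighted bootstrap (see Præstgaard and Wellner, 1993). Keep each observation independently with probability $1/2$ and refit the regressions. Evaluate them at the full-sample quantiles to obtain $\widehat\vartheta^*$. For a fixed nonempty $\mathcal I_0\subseteq\mathcal I$, let $\widehat c_{1-\alpha}$ be the $(1-\alpha)$ quantile of $\sup_{\mathcal I_0}|\widehat\vartheta^*-\widehat\vartheta|$ given the data. Fits that do not exist may be defined arbitrarily.

**Theorem 3.** *Suppose that the law of $(Y_0,V)$ in each group satisfies Assumption 1. Let $n^\gamma L^A\le p\le n/L^A$ with $A$ sufficiently large. Then, for $\alpha\in(0,1)$,*
$$\Pr\big\{|\widehat\vartheta-\vartheta|\le\widehat c_{1-\alpha}\text{ on }\mathcal I_0\big\}\to1-\alpha,\qquad\widehat c_{1-\alpha}=O_p\big(\sqrt{pL/n}\big).$$

For large $n$, the range of degrees is nonempty at every $\beta>0$. At its lower end the band has width $\epsilon_n$, up to logarithms. To test dominance, take $\vartheta=u_c(x_1;\cdot)-u_c(x_2;\cdot)$ and declare that group $x_1$ dominates wherever the band lies above zero. The probability of any false declaration is asymptotically at most $\alpha$.

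## 4 Conclusion

Polynomial distribution regression gives nearly optimal estimates of mobility curves, and valid uniform inference, without correct specification. At interior ranks it remains valid long after the sample information matrix has become inconsistent. The results assume bounded parental income, finitely many groups and a deterministic degree. We have not optimized the powers of $\log n$.

## References

Avellaneda, M. and F.-H. Lin (1987): "Compactness methods in the theory of homogenization," *Comm. Pure Appl. Math.*, 40, 803–847.

Belloni, A., V. Chernozhukov, D. Chetverikov and K. Kato (2015): "Some new asymptotic theory for least squares series: Pointwise and uniform results," *J. Econometrics*, 186, 345–366.

Bhattacharya, D. and B. Mazumder (2011): "A nonparametric analysis of black-white differences in intergenerational income mobility in the United States," *Quant. Econ.*, 2, 335–379.

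Breimesser, S. V. and D. B. Pearson (2000): "Asymptotic value distribution for solutions of the Schrödinger equation," *Math. Phys. Anal. Geom.*, 3, 385–403.

Cattaneo, M. D., M. H. Farrell and Y. Feng (2020): "Large sample properties of partitioning-based series estimators," *Ann. Statist.*, 48, 1718–1741.

Cattaneo, M. D., Y. Feng and B. Shigida (2025): "Uniform estimation and inference for nonparametric partitioning-based M-estimators," arXiv:2409.05715.

Cattaneo, M. D., R. P. Masini and W. G. Underwood (2026): "Higher-order Yurinskii coupling," arXiv:2611.41795.

Chen, X. and T. Christensen (2015): "Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions," *J. Econometrics*, 188, 447–465.

Chernozhukov, V., D. Chetverikov and K. Kato (2015): "Comparison and anti-concentration bounds for maxima of Gaussian random vectors," *Probab. Theory Related Fields*, 162, 47–70.

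Chernozhukov, V., D. Chetverikov and K. Kato (2017): "Central limit theorems and bootstrap in high dimensions," *Ann. Probab.*, 45, 2309–2352.

Chernozhukov, V., I. Fernández-Val and B. Melly (2013): "Inference on counterfactual distributions," *Econometrica*, 81, 2205–2268.

DeVore, R. A. and G. G. Lorentz (1993): *Constructive Approximation*, Springer.

Foresi, S. and F. Peracchi (1995): "The conditional distribution of excess returns: An empirical analysis," *J. Amer. Statist. Assoc.*, 90, 451–466.

Lai, T.-C., J.-H. Shih and Y.-H. Chen (2025): "Nonparametric and semiparametric estimation of upward rank mobility curves," arXiv:2509.23174.

Lubinsky, D. S. (2009): "A new approach to universality limits involving orthogonal polynomials," *Ann. of Math.*, 170, 915–939.

Luo, T. and Z. Zhou (2026): "Simultaneous inference for nonlinear time series, a sieve M-regression approach," arXiv:2605.02253.

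Newey, W. K. (1997): "Convergence rates and asymptotic normality for series estimators," *J. Econometrics*, 79, 147–168.

Præstgaard, J. and J. A. Wellner (1993): "Exchangeably weighted bootstraps of the general empirical process," *Ann. Probab.*, 21, 2053–2086.

Rakhmanov, E. A. (2007): "Bounds for polynomials with a unit discrete norm," *Ann. of Math.*, 165, 55–88.

Remling, C. (2011): "The absolutely continuous spectrum of Jacobi matrices," *Ann. of Math.*, 174, 125–171.

Rudelson, M. and R. Vershynin (2013): "Hanson–Wright inequality and sub-gaussian concentration," *Electron. Commun. Probab.*, 18, no. 82.

Stone, C. J. (1980): "Optimal rates of convergence for nonparametric estimators," *Ann. Statist.*, 8, 1348–1360.

Szegő, G. (1975): *Orthogonal Polynomials*, 4th ed., American Mathematical Society.

Widman, K.-O. (1971): "Hölder continuity of solutions of elliptic systems," *Manuscripta Math.*, 5, 299–308.

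Yang, W., W. Zhuang and X. Song (2026): "Testing conditional stochastic dominance via copula derivatives," arXiv:2609.21622.

## Appendix A. Proofs

### Conventions

Write $Y_i=Y_{i0}$, $r=p/n$, $b=b_p$ and $a=\min\{\beta,\beta_0,1/2\}$. Let $\mathbb P_n$ be the empirical measure of the $Y_i$, and $\mathcal P_j$ the real polynomials of degree at most $j$. The letter $I$ denotes an arbitrary fixed compact subinterval of $(-1,1)$.

Constants $C,c>0$ may change from line to line. They may depend on $I$, $\varepsilon$, $\Lambda$ and the constants of Assumption 1, but never on $A,n,p$ or $t$. We write $x\lesssim y$ for $x\le Cy$, and $x\lessapprox y$ for $x\le CL^Cy$. The symbol $\kappa$ denotes a quantity of the form $CL^Cr^c$. We set $\omega=b+r^{1/2+c}$ with $c\le1/4$ sufficiently small.

Since $r,b\le L^{-A}$, any quantity $\lessapprox b+\kappa$ is at most $L^{-10}$ for large $A$ and $n$. We use this fact finitely many times and then fix $A$.

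"With overwhelming probability" (w.o.p.) means outside an event of probability $O(n^{-m})$, where $m$ is a fixed constant that can be chosen as large as needed. Union bounds over polynomially many such events are used without comment.

Put
$$\delta=r^{3/2},\qquad J_x=[-1+x\delta,\,1-x\delta],\qquad k_0=\lceil L^3\rceil .$$
By the Bernstein and Markov probability inequalities, with probability tending to one,
$$|\mathbb P_n(J)-\Pr(Y_0\in J)|\lesssim\sqrt{|J|L/n}+L/n\ \text{ for all intervals }J,\qquad\mathbb P_n(J_{k_0+1}^c)\le L^5\delta.\tag{A.1}$$
We work on this event, which does not depend on $t$. On it, $\mathbb P_n(J)\asymp|J|$ for intervals $J\subseteq[-1,1]$ of length at least $CL/n$.

We use the classical polynomial inequalities of Markov, Bernstein, Chebyshev and Bernstein–Walsh (DeVore and Lorentz, 1993). Expansion in Legendre polynomials (Szegő, 1975, §§4.2 and 7.3) also gives, for $q\in\mathcal P_{p+1}$, $1\le|J|\le2$ and $y\in J$,
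$$q(y)^2\lesssim\min\Big\{p^2,\frac p{\sqrt{\operatorname{dist}(y,\partial J)}}\Big\}\int_Jq^2,\qquad\int_J\operatorname{dist}(v,\partial J)\,q'(v)^2\,dv\lesssim p^2\int_Jq^2.\tag{A.2}$$

Let $T_k$ be the Chebyshev polynomial of degree $k$. With $k$ the largest odd integer not exceeding $p$, define
$$N_y(v)=\frac{T_k((v-y)/2)}{k(v-y)/2}.$$
Then $N_y\in\mathcal P_{p-1}$, $|N_y(y)|=1$, and $|N_y(v)|\lesssim(1+p|v-y|)^{-1}$ for $v,y\in[-1,1]$.

### Auxiliary Lemmas

**Lemma 1.**

*(i) Let $q\in\mathcal P_j$, $j\ge1$ and $70jh\le1$. If every subinterval of $[-1,1]$ of length $h$ contains a point where $|q|\le1$, then $|q(y)|\le2$ for $|y|\le1-(50jh)^2$.*

*(ii) Let $q\in\mathcal P_{p+1}$ and $[y-d,y+d]\subseteq[-1,1]$. If every subinterval of $[y-d,y+d]$ of length $d/(200p)$ contains a point $v$ with $|q(v)|\le1+p|v-y|$, then $|q(y)|\lesssim1$.*

*Proof.* (i) If $j^2h\le1/2$, Markov's inequality gives $\|q\|_\infty\le1+\|q\|_\infty/2$, which suffices.

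Otherwise put $\rho=35jh\le1/2$, so that $j\rho>17$. Let $M=|q(\cos\theta_0)|$ be the maximum of $|q(\cos\theta)|$ over $[2\rho,\pi-2\rho]$. We may assume $M>0$. Chebyshev's inequality gives $\|q\|_\infty\le MT_j(1/\cos2\rho)\le Me^{4j\rho}$. Consider
$$R(\theta)=q(\cos\theta)\,T_{10j}\Big(\frac{1+\cos(\theta-\theta_0)}{1+\cos\rho}\Big)\Big/T_{10j}\Big(\frac2{1+\cos\rho}\Big),$$
a trigonometric polynomial of degree at most $11j$.

The factor multiplying $q$ equals one at $\theta_0$ and has modulus at most one everywhere. At circular distance at least $\rho$ from $\theta_0$, its modulus is at most $2e^{-5j\rho}$, because $2/(1+\cos\rho)\ge\cosh(\rho/2)$. Hence $|R|\le M/2$ within distance $\rho$ of $\pi\mathbb Z$. So $|R|$ attains its maximum at some $\theta_1$ outside that set.

The cosine maps the arc of radius $1/(22j)$ about $\theta_1$ onto an interval of length at least $\sin(\rho/2)/(11j)\ge h$. This arc therefore contains a point where $|R|\le1$. Bernstein's inequality gives $\|R\|_\infty\le1+\|R\|_\infty/2$, so $M\le2$. Finally, $\cos2\rho\ge1-(50jh)^2$.

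(ii) Apply (i) on $[y-d,y+d]$ to a constant multiple of $qN_y\in\mathcal P_{2p}$. ∎

In Lemmas 2–4 we fix $t\in\mathcal T$ and drop it from the notation. Let $d\mu_0=wf_0\,dy$ and $d\mu_n=w\,d\mathbb P_n$. The density $wf_0$ is $a$-Hölder and bounded away from zero. For a signed measure $\nu$ and a given point $y$, define
$$m_\nu(z)=\int\frac{d\nu(v)}{v-z},\qquad M_\nu(\eta)=\sup_{l\ge\eta}\frac{|\nu|([y-l,y+l])}l,\qquad\eta_0=\frac{\sqrt r}p.$$
The next lemma gives local stability of polynomial projection without a lower bound on the measure near $\pm1$.

**Lemma 2.** *Let $y\in I$ and $\eta\in[1/p,1]$. Let $\mu,\nu$ be positive measures on $[-1,1]$. Suppose $\mu$ has at least $p+2$ support points, with orthonormal polynomials $\pi_j$, and that:*

- *(a) $\mu(J)\lesssim|J|$ for intervals with $|J|\ge1/p$;*
- *(b) $|\pi_p|+|\pi_{p+1}|\le n^C$ on a fixed neighborhood of $I$;*
- *(c) $|m_\nu-m_{\mu_0}|(x+\mathrm i\eta_0)\le1/L$ for $|x|\le1$;*
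- *(d) $M_{\mu-\nu}(\eta)\le L^{-2}$.*

*Then $M_{\pi_j^2\mu}(\eta)\lessapprox1$ for $j=p,p+1$. If $\Pi$ is the orthogonal projection onto $\mathcal P_p$ in $L^2(\mu)$, then for every real $f\in L^2(\mu)$,*
$$M_{(\Pi f)^2\mu}(\eta)\lessapprox M_{f^2\mu}(\eta).$$

*Proof. Step 1: zeros and quadrature weights.* Fix $j\in\{p,p+1\}$. Let $x_k$ be the zeros of $\pi_j$, and let $\varpi_k>0$ be the Gauss quadrature weights. Put
$$\widetilde m(z)=\sum_k\frac{\varpi_k}{x_k-z},\qquad G=m_{\pi_j^2\mu}.$$
The quadrature is exact in degree at most $2j-1$. Applying it to $N_{x_k}^2$ and using (a) gives $\varpi_k\lesssim1/p$. Applying it to $\{\pi_j(v)^2-\pi_j(z)^2\}/(v-z)$ gives
$$G=\pi_j^2\,(m_\mu-\widetilde m).\tag{A.3}$$

Let $x$ lie in a small fixed neighborhood of $I$. Since $\operatorname{Im}G(x+\mathrm i/p)\ge1/(5p)$, identity (A.3) gives $|\pi_j(x+\mathrm i/p)|\gtrsim1/p$. By (b) and the Bernstein–Walsh inequality, $|\pi_j(x+2\mathrm i/p)|\lesssim n^C$.

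Every zero contributes a factor at least one to $|\pi_j(x+2\mathrm i/p)/\pi_j(x+\mathrm i/p)|^2$. A zero within $1/p$ of $x$ contributes at least $5/2$. There are thus $O(L)$ zeros within $1/p$ of $x$.

Put $d=L^{-1/a}$ and $Z(x)=\sum_k|x+\mathrm i\eta_0-x_k|^{-1}$. Grouping the zeros near $y$ into intervals of length $1/p$, we obtain
$$\frac1l\int_{y-l}^{y+l}Z(x)\,dx\lesssim pL^2\qquad(1/p\le l\le d).\tag{A.4}$$

*Step 2: the phase of $G$.* Let $c_0=m_{\mu_0}(y+\mathrm i\eta_0)$. Then $\operatorname{Im}c_0\gtrsim1$ and $|c_0|\lesssim L$. Both $G$ and $\widetilde m-\overline{c_0}$ map the upper half-plane into itself. Hence
$$\Phi=\log G+\log(\widetilde m-\overline{c_0})-\mathrm i\pi$$
is analytic there, with $|\operatorname{Im}\Phi|<\pi$. By (A.3), $\operatorname{Im}\Phi$ is the principal argument of $\pi_j^2(\widetilde m-m_\mu)(\widetilde m-\overline{c_0})$.

At $z=x+\mathrm i\eta_0$, the argument of $\pi_j^2$ is $O(\eta_0Z(x))$ modulo $2\pi$. If $|m_\mu-c_0|+\operatorname{Im}\widetilde m$ is small, the other two factors have product
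$$|\operatorname{Re}\widetilde m-c_0|^2\,\{1+O(|m_\mu-c_0|+\operatorname{Im}\widetilde m)\}.$$
Otherwise we use $|\operatorname{Im}\Phi|<\pi$. Since $\min\{1,\operatorname{Im}\widetilde m\}\le(\operatorname{Im}\widetilde m)^{1/2}\lesssim\sqrt{\eta_0/p}\,Z(x)$, in both cases
$$|\operatorname{Im}\Phi(z)|\lesssim|m_\mu(z)-c_0|+\sqrt{\eta_0/p}\,Z(x).$$

Average this over $|x-y|\le l$, where $\eta\le l\le d$. By (A.4), the last term contributes $O(r^{1/4}L^2)$. The Plemelj–Privalov theorem gives $|m_{\mu_0}(z)-c_0|\lesssim d^a=1/L$. Fubini's theorem and a dyadic decomposition about $y$ bound the average of $|m_{\mu-\nu}|$ by $CLM_{\mu-\nu}(\eta)$. Together with (c) and (d), this yields
$$\frac1l\int_{y-l}^{y+l}|\operatorname{Im}\Phi(x+\mathrm i\eta_0)|\,dx\lesssim\frac1L\qquad(\eta\le l\le d).\tag{A.5}$$

*Step 3: the modulus of $G$.* Write $z_l=y+\mathrm i(\eta_0+l)$ for $\eta\le l\le d$. The Schwarz integral formula gives
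$$\operatorname{Re}\{\Phi(z_l)-\Phi(z_d)\}=\frac1\pi\int\operatorname{Im}\Phi(y+v+\mathrm i\eta_0)\Big\{\frac v{v^2+l^2}-\frac v{v^2+d^2}\Big\}dv.$$
The kernel has modulus at most $\min\{1/l,\,1/|v|,\,d^2/|v|^3\}$. By (A.5), each of the $O(L)$ dyadic scales between $l$ and $d$ contributes $O(1/L)$. The region $|v|>d$ contributes $O(1)$. Since $|\widetilde m-\overline{c_0}|\gtrsim1$,
$$|G(z_l)|\lesssim|G(z_d)|\,|\widetilde m(z_d)-\overline{c_0}|\lesssim d^{-1}(d^{-1}+L)\lessapprox1.$$
Now $l^{-1}\int_{[y-l,y+l]}\pi_j^2\,d\mu\lesssim\operatorname{Im}G(z_l)$. For $l>d$, the left side is at most $1/d$. This proves the first claim.

*Step 4: the projection.* Let $\chi(v)=1/(v-y-\mathrm i\eta)$, and extend $\Pi$ linearly to complex functions. By the three-term recurrence, for some $|\varrho|\le1$ and every $h\in L^2(\mu)$,
$$v\,\Pi h-\Pi(vh)=\varrho\{\pi_{p+1}\langle h,\pi_p\rangle-\pi_p\langle h,\pi_{p+1}\rangle\}.$$
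Take $h=\chi f$ and multiply by $\chi$. The left side becomes $\Pi(\chi f)-\chi\Pi f$. Hence, in $L^2(\mu)$,
$$\|\chi\Pi f\|\le\|\chi f\|+\|\chi\pi_{p+1}\|\,|\langle\chi f,\pi_p\rangle|+\|\chi\pi_p\|\,|\langle\chi f,\pi_{p+1}\rangle|.$$
A dyadic decomposition and the Cauchy–Schwarz inequality give
$$\eta\|\chi f\|^2\lesssim M_{f^2\mu}(\eta),\qquad\eta\|\chi\pi_j\|^2\lessapprox1,\qquad|\langle\chi f,\pi_j\rangle|\lessapprox M_{f^2\mu}(\eta)^{1/2}.$$
Thus $\eta^{-1}\int_{[y-\eta,y+\eta]}(\Pi f)^2d\mu\lessapprox M_{f^2\mu}(\eta)$. The same computation applies at every larger radius. ∎

For $0\le k\le k_0$, let $K^k(y,v)$ be the reproducing kernel of $\mathcal P_p$ in $L^2(1_{J_k}\mu_n)$, set to zero for $v\notin J_k$. Put $\Gamma_k(y)=K^k(y,y)/n$. Recall that the diagonal of a reproducing kernel at $y$ is the largest value of $q(y)^2$ over polynomials of unit norm.

**Lemma 3.** *W.o.p., uniformly in $y\in I$ and $0\le k\le k_0$:*

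*(i) $K(y,y)\asymp p$, $\ \sup_v|K(y,v)|\lessapprox p$, and $\int K(y,\cdot)^2d\mu_n=(1+O(\kappa))K(y,y)$;*

*(ii) $\Gamma_k\le\kappa$ on $J_{k+1}$;*

*(iii) $|K^k(y,y)-K(y,y)|\le\kappa p$ and $\int\{K^k(y,\cdot)-K(y,\cdot)\}^2d\mu_n\le\kappa p$.*

*Proof.* (i) The upper bound on $K(y,y)$ follows from (A.2), and the lower bound from the trial polynomial $N_y$. For $v$ in a fixed neighborhood of $I$, the Cauchy–Schwarz inequality gives $|K(y,v)|\lesssim p$.

For the remaining $v$, let $\pi_j$ be orthonormal for $\mu_0$, with $j=p,p+1$. By (A.2), $\|\pi_j\|_\infty\lesssim p$. Lemma 2 with $\mu=\nu=\mu_0$ and $\eta=1/p$, followed by Lemma 1(ii), gives $|\pi_j(y)|\lessapprox1$. The Christoffel–Darboux formula then gives $|K(y,v)|\lessapprox p$.

The variable $w(Y_i)K(y,Y_i)^2$ has mean $K(y,y)$ and is $\lessapprox p^2$. By Bernstein's probability inequality, its sample mean has error $\lessapprox p\sqrt r$ w.o.p. A grid of polynomial size makes this uniform in $y$, since $|\partial_yK|\lesssim p^4$.

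(ii) We first show that
$$\int_{J_{k+1/2}}q^2d\mu_0\le(1+\kappa)\int_{J_k}q^2d\mu_n\qquad(q\in\mathcal P_p).\tag{A.6}$$
Normalize the last integral to one, and put $\iota(x)=\int_{J_x}q^2d\mu_0$. We may assume $\iota(k+1/2)>1$. At sample points in $J_k$ we have $|q|\lesssim\sqrt n$. Lemma 1(i) with $h=CL/n$ gives $\iota(k+1/4)\lesssim n$, because $(ph)^2=o(\delta)$.

Divide $[k+1/4,k+1/2]$ into $\lceil L\rceil$ equal steps. Some consecutive points $x<x'$ satisfy $\iota(x)\lesssim\iota(x')$. By (A.2),
$$\int_{J_{x'}}q'^2\lesssim p^2L\delta^{-1}\iota(x').$$
Partition $J_{x'}$ into cells of length comparable to $l=r^{-1/6}/n$. By (A.1) and Hölder continuity of $w$, the masses of each cell under $\mu_0$ and $\mu_n$ have ratio $1+O(\kappa)$. Bounding $q^2$ on a cell by its minimum plus its variation gives
$$\iota(x')\le1+\kappa+Cl\int_{J_{x'}}|qq'|\le1+\kappa+C\sqrt L\,r^{1/12}\iota(x').$$
This proves (A.6). With (A.2), it gives $\Gamma_k\lesssim r/\sqrt\delta=r^{1/4}$ on $J_{k+1}$.

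(iii) The map $v\mapsto y+(1-Ck_0\delta)(v-y)$ fixes $y$ and sends $[-1,1]$ into $J_{k+1/2}$. It changes $wf_0$ by a factor $1+O(\kappa)$. Composing $q\in\mathcal P_p$ with this map shows that
$$q(y)^2\le(1+\kappa)K(y,y)\int_{J_{k+1/2}}q^2d\mu_0.$$
By (A.6), $K^k(y,y)\le(1+\kappa)K(y,y)$. The reproducing property gives
$$0\le\int\{K^k(y,\cdot)-K(y,\cdot)\}^2d\mu_n=K^k(y,y)-2K(y,y)+\int K(y,\cdot)^2d\mu_n.$$
Both claims now follow from (i). ∎

Let $D_i=1\{V_i\le t\}$ and $\ell_i=\ell(D_i,\cdot)$. A subscript $i$ on a function of $y$ means evaluation at $Y_i$. Define
$$\sigma_i=-\ell_i'(g_i),\qquad\zeta_i=\ell_i''(g_i)-w_i,\qquad U(y)=\frac1n\sum_iK(y,Y_i)\sigma_i.$$
Given the sample points, $\sigma_i$ and $\zeta_i$ are bounded multiples of the independent centered variables $D_i-F(t|Y_i)$.

**Lemma 4.** *W.o.p., $\sum_i\ell_i(q_i)$ has a unique minimizer $\widehat g$ over $\mathcal P_p$, and $\sup_I|\widehat g-g-U|\lessapprox\omega$.*

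*Proof. Step 1: a crude bound.* W.o.p., every interval of length $h=CL/n$ contains observations with each value of $D_i$. Suppose $q\in\mathcal P_p$ has loss no larger than the zero polynomial. The losses are nonnegative and convex, with nonzero slope at zero. Hence $q_i\ge-Cn$ if $D_i=1$, and $q_i\le Cn$ if $D_i=0$.

By continuity, every interval of length $h$ contains a point where $|q|\le Cn$. Lemma 1(i) gives $|q|\lesssim n$ on $J_1$. The sublevel set is therefore compact. By strict convexity, $\widehat g$ exists and is unique, and $\sup_{J_1}|\widehat g|\lesssim n$.

*Step 2: an approximate solution.* Choose $q^\circ\in\mathcal P_p$ with $\|q^\circ-g\|_\infty\le b$. Define
$$U_k(y)=\frac1n\sum_iK^k(y,Y_i)\sigma_i,\qquad\widetilde g=q^\circ+U_0,\qquad\Delta=\widehat g-\widetilde g,$$
$$\xi_i=\frac{\zeta_i}n\sum_{j\ne i}K^0(Y_i,Y_j)\sigma_j,\qquad W_k(y)=\frac1n\sum_iK^k(y,Y_i)\xi_i.$$
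For $1\le k\le k_0$, let
$$v_i^k=1_{J_k}(Y_i)\{-\sigma_i+\xi_i+w_i(U_k-W_k)(Y_i)\},$$
$$e_i^k=\ell_i'(\widetilde g_i)-v_i^k,\qquad\rho_i^k=\ell_i'(\widehat g_i)-v_i^k.$$
The reproducing property gives $\sum_iv_i^kq_i=0$ for $q\in\mathcal P_p$. With the first-order conditions, this yields
$$\sum_i\rho_i^kq_i=0\qquad(q\in\mathcal P_p).\tag{A.7}$$

Condition on the sample points, and let $y\in J_k$. The squared coefficients of $U_0(y)$ sum to $O(\Gamma_0(y))$. Those of $(U_k-U_0)(y)$ sum to $O(\Gamma_k(y)-\Gamma_0(y))$, by the reproducing property. The variable $W_k(y)$ is a quadratic form in the centered outcomes with zero diagonal. Its squared coefficients sum to $O(\Gamma_k(y)\sup_{J_1}\Gamma_0)$.

Such a form in independent bounded centered variables exceeds $CL$ times its Frobenius norm with probability $O(n^{-m})$. This is the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1). Combining it with Hoeffding's inequality and Lemma 3(ii), we have w.o.p.
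$$U_0^2\lesssim L\Gamma_0,\qquad(U_k-U_0)^2\lesssim L(\Gamma_k-\Gamma_0),\qquad W_k^2\le\kappa\Gamma_k.$$
The first bound holds at all sample points, and the others hold at sample points in $J_k$.

Taylor's formula gives $\ell_i'(\widetilde g_i)=-\sigma_i+(w_i+\zeta_i)U_0(Y_i)+O(b+U_0(Y_i)^2)$. For $Y_i\in J_k$, it follows that
$$e_i^k=w_i(U_0-U_k+W_k)(Y_i)+O(b+L\Gamma_0(Y_i)),$$
and hence
$$(e_i^k)^2\lesssim b^2+L(\Gamma_k-\Gamma_0)(Y_i)+\kappa\Gamma_k(Y_i).\tag{A.8}$$

The numbers $w_i\Gamma_k(Y_i)$, for $Y_i\in J_k$, are the diagonal entries of an orthogonal projection of rank $p+1$. They lie in $[0,1]$ and sum to $p+1$. Consequently,
$$\sum_{Y_i\in J_k}w_i(\Gamma_k-\Gamma_0)(Y_i)=\sum_{Y_i\notin J_k}w_i\Gamma_0(Y_i)\le n\mathbb P_n(J_k^c).$$
Using (A.1), (A.8) and Lemma 3, we obtain the following, uniformly in $k$.

- (E1) For all $i$: $|\widetilde g_i|\lesssim\sqrt L$, $\ \ell_i(\widetilde g_i)\lesssim L$ and $|e_i^k|\le L$.
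- (E2) For $Y_i\in J_{k+1}$: $|e_i^k|+|\widetilde g_i-g_i|\lesssim b+\kappa$.
- (E3) $\mathbb P_n[(e^k)^21_{J_k}]\lessapprox\omega^2$.
- (E4) For $Y_i$ in a fixed neighborhood of $I$: $|e_i^k|\lessapprox\omega$.

*Step 3: an average error bound.* Put $\phi(x)=\min\{x^2,|x|\}$ and $E_k=\mathbb P_n[\phi(\Delta)1_{J_k}]$. Note that $|x|\le\phi(x)^{1/2}+\phi(x)$, and that $E_1\lesssim n$ by Step 1 and (E1). We claim that
$$\rho_i^k\Delta_i\ge\begin{cases}c\,\phi(\Delta_i)-C(e_i^k)^2,&Y_i\in J_{k+1},\\-CL\{1+\phi(\Delta_i)\},&Y_i\in J_k\setminus J_{k+1},\\-CL,&Y_i\notin J_k.\end{cases}\tag{A.9}$$

In the first case $\widetilde g_i$ is bounded, so $\{\ell_i'(\widehat g_i)-\ell_i'(\widetilde g_i)\}\Delta_i\gtrsim\phi(\Delta_i)$. The term $e_i^k\Delta_i$ is absorbed using (E2). The second case uses monotonicity of $\ell_i'$ and (E1). In the third case $v_i^k=0$, and convexity gives $\ell_i'(\widehat g_i)\Delta_i\ge-\ell_i(\widetilde g_i)$.

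By (A.7), $\mathbb P_n[\rho^k\Delta]=0$. Averaging (A.9) and using (E3) and (A.1) gives
$$cE_{k+1}\le\Omega+CL(E_k-E_{k+1}),$$
where $\Omega\lessapprox\omega^2$ does not depend on $k$. Equivalently,
$$E_{k+1}-\Omega/c\le\frac{CL}{c+CL}\,(E_k-\Omega/c).$$
Iteration yields $E_{k_0}\lesssim\Omega+ne^{-cL^2}\lessapprox\omega^2$.

From now on take $k=k_0$, drop the superscript, and put $J=J_{k_0+1}$. Since $\rho\Delta$ has sample mean zero, (A.9) also gives
$$\mathbb P_n|\rho\Delta|=2\,\mathbb P_n(\rho\Delta)_-\lessapprox\omega^2.\tag{A.10}$$

*Step 4: the error as a linear projection.* For $Y_i\in J$, set
$$\bar w_i=\int_0^1\ell_i''(\widetilde g_i+x\Delta_i)\,dx,\qquad f_i=-e_i/\bar w_i.$$
Then $(1+|\Delta_i|)^{-1}\lesssim\bar w_i\lesssim1$. Hence $\bar w_i\Delta_i^2\gtrsim\phi(\Delta_i)$ and $\bar w_if_i^2\lesssim e_i^2\{1+\phi(\Delta_i)\}$.

For $Y_i\notin J$, set
$$\bar w_i=\frac{|\rho_i|}{L+|\Delta_i|},\qquad f_i=\Delta_i-\operatorname{sign}(\rho_i)(L+|\Delta_i|).$$
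Since $|\rho_i|\le L+C|\Delta_i|$, we have $\bar w_i\lesssim1$ and $\bar w_if_i^2\lesssim|\rho_i\Delta_i|+L^2$.

In both cases $\rho_i=\bar w_i(\Delta_i-f_i)$. Let $\mu$ put mass $\bar w_i/n$ at $Y_i$. Then (A.7) says exactly that $\Delta=\Pi f$ in $L^2(\mu)$. By (E2), (E3), (A.1) and Step 3,
$$\int f^2d\mu\lessapprox\omega^2.\tag{A.11}$$

Let $\nu$ put mass $\ell_i''(g_i)/n$ at $Y_i$. We check the hypotheses (a)–(c) of Lemma 2.

- The measure $\mu$ charges every sample point in $J$, and (a) follows from $\mu\lesssim\mathbb P_n$.
- By Step 1, $\bar w_i\gtrsim1/n$ on $J$. The orthonormal polynomials of $\mu$ are therefore $O(n)$ at the sample points in $J$. Lemma 1(i) gives (b).
- The quantity $m_\nu(x+\mathrm i\eta_0)$ is an i.i.d. average with mean $m_{\mu_0}(x+\mathrm i\eta_0)$. Its terms have modulus and variance $O(1/\eta_0)$, and $n\eta_0=r^{-1/2}$. Bernstein's inequality and a grid in $x$ give (c) w.o.p.

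*Step 5: induction on scales.* Fix any $y\in I$, and let $\Theta(\eta)=M_{\phi(\Delta)1_J\mathbb P_n}(\eta)$. Suppose $\Theta(\eta)\le L^{-5}$ for some $\eta\in[1/p,1]$. On $J$, (E2) gives
$$|\bar w_i-\ell_i''(g_i)|\lesssim\phi(\Delta_i)^{1/2}+b+\kappa.$$
The set $J^c$ has empirical mass at most $\kappa$ and lies at distance at least $c$ from $y$. By the Cauchy–Schwarz inequality,
$$M_{\mu-\nu}(\eta)\lesssim\Theta(\eta)^{1/2}+b+\kappa,$$
so hypothesis (d) holds.

Use (E4) for radii below a small constant and (A.11) for larger radii. This gives $M_{f^2\mu}(\eta)\lessapprox\omega^2$. Lemma 2 now yields
$$\Theta(\eta)\lesssim M_{\Delta^2\mu}(\eta)\lessapprox\omega^2,$$
with constants independent of $\eta$. In particular, $\Theta(\eta)\le L^{-5}/2$.

By definition, $\Theta(\eta')\le2\Theta(\eta)$ for $\eta'\in[\eta/2,\eta]$. The hypothesis therefore holds at these smaller scales too. It holds at $\eta=1$ by Step 3. Induction gives $\Theta(1/p)\lessapprox\omega^2$.

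Every interval of length $c/p$ near $y$ has empirical mass $\gtrsim1/p$. It thus contains a sample point $v$ with $\phi(\Delta(v))\lessapprox\omega^2(1+p|v-y|)$. At that point $|\Delta(v)|\lessapprox\omega(1+p|v-y|)$. Lemma 1(ii) gives $|\Delta(y)|\lessapprox\omega$. None of the events used depends on $y$.

Finally, Lemma 3(iii) and Hoeffding's inequality give $|U_0-U|\lesssim\sqrt{L\kappa r}\lessapprox\omega$ at the sample points in a neighborhood of $I$. Lemma 1(ii) extends this to all of $I$. The claim follows because $\widehat g-g-U=\Delta+(q^\circ-g)+(U_0-U)$. ∎

Restore the index $t$, and put $\widehat F(t|y)=\Lambda(\widehat g_t(y))$. Neither the preceding lemmas nor the next one requires $V$ to be uniformly distributed.

**Lemma 5.** *With probability tending to one, $\widehat g_t$ exists and is unique for all $t\in\mathcal T$, and*
$$|\widehat F(t|y)-F(t|y)-S_n(t,y)|\lessapprox\omega,\qquad|S_n(t,y)|\lesssim\sqrt{rL},\qquad|S_n(t,y)-S_n(t',y)|\lessapprox r^{1/2+c},$$
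*uniformly over $y\in I$ and $t,t'\in\mathcal T$ with $|t-t'|\le n^{-1/3}$.*

*Proof.* The difference $K_t(y,\cdot)-K_{t'}(y,\cdot)$ is the projection of $(w_{t'}/w_t-1)K_{t'}(y,\cdot)$ onto $\mathcal P_p$ in $L^2(w_tf_0)$. Its $L^2$ norm is thus $O(\sqrt p\,|t-t'|^a)$. By (A.2), its supremum norm is $O(p^{3/2}|t-t'|^a)$. With Lemma 3(i), we obtain
$$|\psi_{t,i}(y)|\lessapprox p,\qquad\mathrm E\psi_{t,i}(y)^2\lesssim p,\qquad\mathrm E\{\psi_{t,i}(y)-\psi_{t',i}(y)\}^2\lesssim p|t-t'|^a.$$

Take a grid of polynomial size in $\mathcal T$ that contains the endpoints and has mesh at most $n^{-4/a}$. Bernstein's inequality gives the last two claims for grid points with $|t-t'|\le2n^{-1/3}$, and for $y$ in a grid of mesh $1/n$ in a neighborhood of $I$. Lemma 1(ii) extends them to all $y\in I$. Lemma 4 and Taylor's formula give the first claim at grid points, because $U^2\lesssim rL\lessapprox\omega$.

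Each $V_i$ falls in a given grid cell with probability $O(n^{-4})$. So, with probability tending to one, no cell contains two of the $V_i$. Every $t\in\mathcal T$ then produces the same binary outcomes as an adjacent grid point. The two fits coincide, while $F$ and each $\psi_{t,i}$ change by $O(n^{-2})$. This extends all three claims. ∎

### Proof of Theorem 1

Almost surely the $V_i$ are distinct, so $1\{Y_{i1}\le\widehat Q_1(t)\}=1\{V_i\le\widehat t\,\}$. Hence $\widehat u(\tau,s)=1-\widehat F(\widehat t\,|\widehat Q_0(s))$.

The Dvoretzky–Kiefer–Wolfowitz inequality and $f_0\ge1/B$ give
$$\sup_{\mathcal I}\big\{|\widehat t-t|+|\widehat Q_0(s)-Q_0(s)|\big\}=O_p(n^{-1/2}).$$
With probability tending to one, $\widehat t\in\mathcal T$, $|\widehat t-t|\le n^{-1/3}$, and $\widehat Q_0(s)$ lies in a fixed interval $I$, throughout $\mathcal I$. The first and third bounds of Lemma 5 give (1).

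The second term of (1) is $O_p(n^{-\min(\beta,1)/2})$ by Hölder continuity. The second bound of Lemma 5 then gives (2). All constants and failure probabilities above depend on the distribution only through the constants in Assumption 1. ∎

### Proof of Theorem 2

The upper bound follows from (2) and $b_p\lesssim p^{-\beta}$.

For the lower bound, take $Y_1=V$ and $F(t|y)=t+t(1-t)h(y)$, with $\|h\|_\infty\le1/2$ and $\int hf_0=0$. Then $V$ is uniform, its conditional density is $1+(1-2t)h(y)$, and
$$u(0,1/2)=1/2-h(Q_0(1/2))/4.$$
By Le Cam's two-point lemma, it suffices to find two laws in the class with $\chi^2$ divergence $O(1/n)$ and targets at least $c\epsilon_n$ apart.

For $\beta\ge1/2$, take $f_0=1/2$. Compare $h=0$ with $h(y)=cl^\beta k(y/l)$, where $l=n^{-1/(2\beta+1)}$. Here $k$ is smooth and supported in $[-1,1]$, with $k(0)=1$ and $\int k=0$. The divergence is $O(l^{2\beta+1})=O(1/n)$, and the targets differ by $cl^\beta/4$.

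For $\beta<1/2$, fix an odd $\beta$-Hölder function $h$ supported in $[-1/2,1/2]$, with $h(y)=cy^\beta$ on $[0,1/4]$. Compare $f_0=1/2$ with $f_0=1/2+n^{-1/2}k$. Here $k$ is smooth and odd, vanishes on $[-1/2,1/2]$, and has $\int_0^1k=1$. Both densities satisfy $\int hf_0=0$, and the divergence is $O(1/n)$. The medians are $0$ and $2n^{-1/2}$, so the targets differ by a constant times $n^{-\beta/2}$. ∎

### Proof of Theorem 3

Let $R_i$ indicate that observation $i$ is kept. Let $n_x$ and $n_x^*$ be the full and retained sizes of group $x$. Given $(X_i,R_i)_{i\le n}$, each group and each retained subgroup is an i.i.d. sample. Their sizes are of order $n$ with probability tending to one, so Lemma 5 applies to each of them. For large $A$, the restrictions on $p$ give
$$L^C\omega+n^{-\min(\beta,1)/2}=o(\sqrt r/L).$$

Let $S^x$ and $S^{x*}$ be the averages of the group's influence terms $\psi^x_{t,i}$ over the full and retained samples. Then
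$$S^{x*}-S^x=\frac1{n_x}\sum_{i:X_i=x}(2R_i-1)\psi^x_{t,i}+\Big(1-\frac{2n_x^*}{n_x}\Big)S^{x*},$$
and the last term is uniformly $O_p(\sqrt{rL/n})$.

For $(\tau,s)\in\mathcal I_0$, round $s+\tau$ to the nearest point of the grid in the proof of Lemma 5. This changes at most one binary outcome, so it changes these averages by $\lessapprox r$. Let $(t_j,y_j)$, $j\le N$, list the distinct pairs of rounded threshold and $\widehat Q_0(s)$. They depend only on $\mathcal D=(X_i,Y_i)_{i\le n}$, and $N\le n^C$. Define
$$Z_{ij}=-\frac n{\sqrt p}\,\frac{d_{X_i}}{n_{X_i}}\,\psi^{X_i}_{t_j,i}(y_j).$$
Arguing as for Theorem 1, we obtain
$$r^{-1/2}\sup_{\mathcal I_0}|\widehat\vartheta-\vartheta|=\max_j\Big|\frac1{\sqrt n}\sum_iZ_{ij}\Big|+o_p(1/L),\tag{A.12}$$
$$r^{-1/2}\sup_{\mathcal I_0}|\widehat\vartheta^*-\widehat\vartheta|=\max_j\Big|\frac1{\sqrt n}\sum_i(2R_i-1)Z_{ij}\Big|+o_p(1/L).\tag{A.13}$$

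Given $\mathcal D$, the vectors $Z_i$ are independent and centered, with entries bounded by some $B_n\lessapprox\sqrt p$. Let $\Sigma=n^{-1}\sum_i\mathrm E[Z_iZ_i^\top|\mathcal D]$. With probability tending to one, Lemma 3(i) gives $\Sigma_{jj}\asymp1$ for all $j$. By Bernstein's inequality, all entries of $n^{-1}\sum_iZ_iZ_i^\top-\Sigma$ are then $O(\kappa)$ w.o.p.

We use three results of Chernozhukov, Chetverikov and Kato. They apply to $N\le n^C$ coordinates with average variances bounded above and away from zero.

1. For independent centered vectors with entries bounded by $B_n\ge1$, the maximum modulus of the normalized sum is within Kolmogorov distance $C(B_n^2L^7/n)^{1/6}$ of its Gaussian analogue (2017, Proposition 2.1).
2. If the covariances of two centered Gaussian vectors differ entrywise by at most $x\in[1/n,1]$, their maximum moduli are within Kolmogorov distance $Cx^{1/3}L^{2/3}$ (2015, Theorem 2).
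3. Such a Gaussian maximum lies in a given interval of length $x$ with probability at most $Cx\sqrt L$ (Nazarov's inequality; 2017, Lemma A.1).

Let $\Psi_n$ be the distribution function of the maximum modulus of an $N(0,\Sigma)$ vector. Apply results 1 and 3 to (A.12), conditionally on $\mathcal D$. Apply results 1–3 to (A.13), conditionally on all the data. Both conditional distribution functions are then within $o_p(1)$ of $\Psi_n$ in supremum norm.

The function $\Psi_n$ is continuous and depends only on $\mathcal D$. For some deterministic $\alpha_n\to0$, with probability tending to one,
$$\Psi_n^{-1}(1-\alpha-\alpha_n)\le r^{-1/2}\,\widehat c_{1-\alpha}\le\Psi_n^{-1}(1-\alpha+\alpha_n).$$
The coverage probability therefore tends to $1-\alpha$. The upper bound is $O(\sqrt L)$, which gives the stated width. ∎
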